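# A Short Proof That Sequential Voting Rules Are Not Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the impossibility theorem of Xia, Conitzer, and Lang: no sequential voting correspondence that satisfies unanimity is the maximum likelihood estimator (MLE) for a very weakly decomposable noise model. The proof builds four profiles from four CP-nets and adds two inequalities. It never uses decomposability, so that hypothesis can be dropped.

Like the original proof, ours takes the probabilities in the noise model to be positive. We show that this convention is necessary: without it, the statement fails in every multi-issue domain.

## 1 Introduction

One way to justify a voting rule is to treat the votes as independent, imperfect observations of a correct decision, and to show that the rule selects the decision under which these observations are most probable. The idea goes back to Condorcet (see Young [10]). Conitzer and Sandholm [4] determined which of several common rules admit such a justification. Because log-likelihoods add up across voters, the question is closely tied to whether a rule maximizes a sum of scores. This connection was developed by Conitzer, Rognlie, and Xia [3] and by Pivato [7].

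When a decision consists of several issues, voters can describe their preferences by CP-nets [2], and the issues can be settled one at a time by local rules [5]. Xia, Conitzer, and Lang [9] asked whether such *sequential* voting is an MLE. Their main impossibility result, Theorem 6 of [9], says that it is not, provided that the sequential correspondence satisfies unanimity and the noise model is very weakly decomposable.

The only earlier proof that we know is the one in the appendix of [9]. It transfers consistency, anonymity, and unanimity to the local correspondences (Claim 3), and uses decomposability to split each likelihood into two factors. It then finds a pair of values that is pivotal for infinitely many electorate sizes. A two-case argument shows that a certain likelihood ratio is the same for all CP-nets (Claims 4 and 5), and a further calculation turns this into a violation of unanimity.

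In this paper, we reach a contradiction directly, in one electorate. We keep three ideas from [9]: a few dissenters cannot overturn a large unanimous group (compare Myerson's overwhelming majority axiom [6]), some voter is pivotal on the first issue, and a large block of voters outweighs that voter. The new step is a symmetric choice of four profiles in which the block's scores for one unknown alternative cancel. Adding optimality inequalities to cancel unknown terms is a standard device in mechanism design, where it yields cyclic and weak monotonicity [8, 1]. Here it removes the need for axioms on the local correspondences, the factorization, the argument across electorate sizes, and the constant-ratio claim.

After fixing notation, we state the theorem for arbitrary positive noise models. Then we show that positivity cannot be omitted. All proofs appear in the appendix.

## 2 Technical background

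### 2.1 Multi-issue domains and CP-nets

There are $p\ge 2$ *issues* $\mathbf x_1,\dots,\mathbf x_p$. Issue $\mathbf x_i$ has a finite domain $D_i$ with at least two values, two of which we call $0$ and $1$. The set of *alternatives* is $\mathcal X=D_1\times\dots\times D_p$, and we write $D_{-i}=\prod_{l\ne i}D_l$.

A *CP-net* $\mathcal N$ specifies a linear order $\mathcal N|_{\mathbf x_i:\vec a_{-i}}$ on $D_i$ for each $i$ and each $\vec a_{-i}\in D_{-i}$. Let $\mathcal O$ be the order $\mathbf x_1>\dots>\mathbf x_p$. The CP-net is *$\mathcal O$-legal* if each of these linear orders depends only on $a_1,\dots,a_{i-1}$. We then write it as $\mathcal N|_{\mathbf x_i:a_1\dots a_{i-1}}$. Choosing the best value of each issue in turn gives an alternative $top(\mathcal N)$, which is ranked first by every ranking that extends $\mathcal N$ [2].

Thus an $\mathcal O$-legal CP-net consists of an order $\mathcal N|_{\mathbf x_1}$ on $D_1$ and, for each $a\in D_1$, a legal CP-net $\mathcal N|_a$ on $\mathbf x_2,\dots,\mathbf x_p$. We call $\mathcal N|_a$ the *branch* at $a$. These components can be chosen independently of one another.

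### 2.2 Sequential voting

A *profile* is a nonempty finite sequence of votes. An exponent denotes repetition, so $(A^2,B)=(A,A,B)$. A profile of CP-nets is $\mathcal O$-legal if all its votes are, and restrictions such as $P|_{\mathbf x_1}$ and $P|_a$ are taken vote by vote.

A *local correspondence* $c_i$ maps each profile of linear orders on $D_i$ to a subset of $D_i$. On an $\mathcal O$-legal profile $P$, the winners under the *sequential correspondence* $c=Seq(c_1,\dots,c_p)$ are the alternatives $\vec d$ such that $d_i\in c_i(P|_{\mathbf x_i:d_1\dots d_{i-1}})$ for all $i$. With $c'=Seq(c_2,\dots,c_p)$, this definition reads

$$(a,\vec u)\in c(P)\iff a\in c_1(P|_{\mathbf x_1})\ \text{ and }\ \vec u\in c'(P|_a).\tag{1}$$

We say that $c$ satisfies *unanimity* if $c(P)=\{\vec d\}$ whenever all votes in $P$ have top $\vec d$.

## 3 Noise models and scores

A *noise model* $\pi$ assigns to each $\vec d\in\mathcal X$ a distribution $\pi(\cdot|\vec d)$ over CP-nets. Its MLE is

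$$MLE_\pi(P)=\arg\max_{\vec d\in\mathcal X}\prod_{\mathcal N\in P}\pi(\mathcal N|\vec d).$$

**Definition 1 ([9])** *A noise model is* very weakly decomposable *if there are distributions $\pi_{\vec d}^{\vec a_{-i}}$ over the linear orders on $D_i$ such that, for all $\mathcal N$ and $\vec d$,*

$$\pi(\mathcal N|\vec d)=\prod_{i\le p}\ \prod_{\vec a_{-i}\in D_{-i}}\pi_{\vec d}^{\vec a_{-i}}(\mathcal N|_{\mathbf x_i:\vec a_{-i}}).$$

**Definition 2** *A noise model is* positive *if $\pi(\mathcal N|\vec d)>0$ for every $\mathcal O$-legal $\mathcal N$ and every $\vec d$.*

Positivity is not written in the statement of Theorem 6 of [9], but its proof relies on it. Claim 5 there treats the maximum of all ratios $\pi(\mathcal N|\vec d_1)/\pi(\mathcal N|\vec d_2)$ as a finite number.

A *scoring function* assigns a real number $s(\mathcal N,\vec d)$ to each $\mathcal O$-legal CP-net and each alternative. It *represents* $c$ if, for every $\mathcal O$-legal profile $P$,

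$$c(P)=\arg\max_{\vec d\in\mathcal X}\sum_{\mathcal N\in P}s(\mathcal N,\vec d).$$

If $\pi$ is positive, then $s(\mathcal N,\vec d)=\ln\pi(\mathcal N|\vec d)$ represents $MLE_\pi$.

## 4 Sequential correspondences are not MLEs

Theorem 6 of [9] is the very weakly decomposable case of the following result.

**Theorem 1** *No scoring function represents a sequential correspondence $Seq(c_1,\dots,c_p)$ that satisfies unanimity. In particular, over the $\mathcal O$-legal profiles, such a correspondence is not the MLE for any positive noise model, whether or not the model is very weakly decomposable.*

The idea is as follows. Take two votes whose tops $\vec y_0\neq\vec y_1$ agree on the first issue, and a rival $\vec z$ that differs from them on that issue. Switching from the first vote to the second helps $\vec y_1$ against $\vec y_0$. Hence either this switch hurts $\vec y_0$ against $\vec z$, or the reverse switch hurts $\vec y_1$ against $\vec z$. If a large block of voters makes the harmful switch, one further voter cannot repair the damage to the score. Under sequential voting, however, the block has no effect as long as it is a small part of the electorate, while one pivotal voter still decides against $\vec z$.

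The proof works in any single electorate that is large enough.

**Corollary 1** *For every positive noise model $\pi$ there is an $n_0$ with the following property. For every $n\ge n_0$, each sequential correspondence that satisfies unanimity differs from $MLE_\pi$ on some $\mathcal O$-legal profile of exactly $n$ votes.*

We next show that there is no version of the theorem for all models with zero probabilities, even under very weak decomposability.

**Proposition 1** *In any multi-issue domain, let each $c_i$ select the common top value if all votes have the same top, and select $0$ otherwise. Then $Seq(c_1,\dots,c_p)$ satisfies unanimity. Over the $\mathcal O$-legal profiles, it is the MLE for a very weakly decomposable noise model that is not positive.*

The usual way to show that a rule is not an MLE is to find two profiles with the same winner whose union has a different winner [4, Lemma 1]. The rule in Proposition 1 has no such pair of profiles, yet Theorem 1 applies to it. So that test alone cannot prove the theorem.

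## 5 Conclusion

We proved the impossibility theorem of Xia, Conitzer, and Lang from the definition of sequential voting and the additivity of finite log-likelihoods. Decomposability turned out to be unnecessary, whereas positivity cannot be dropped. Future research could characterize the sequential correspondences that become MLEs when zero probabilities are allowed.

## The appendix: proofs

**Proof of Theorem 1:** Suppose that $s$ represents $c=Seq(c_1,\dots,c_p)$ and that $c$ satisfies unanimity.

*Four votes.* Fix orders $\alpha,\beta$ on $D_1$ with tops $0,1$, respectively. Fix legal CP-nets $T_0,T_1$ on $\mathbf x_2,\dots,\mathbf x_p$ with distinct tops $\vec u_0,\vec u_1$. For $j\in\{0,1\}$, define $\mathcal O$-legal CP-nets $A_j$ and $B_j$ by the following table.

| | order on $D_1$ | branch at $0$ | every other branch | top |
|---|---|---|---|---|
| $A_j$ | $\alpha$ | $T_j$ | $T_0$ | $\vec y_j=(0,\vec u_j)$ |
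| $B_j$ | $\beta$ | $T_j$ | $T_0$ | $(1,\vec u_0)$ |

By unanimity, each vote gives its top a strictly higher score than any other alternative. After multiplying $s$ by a positive constant, there is therefore an $M$ such that each of these four votes $\mathcal N$ satisfies

$$1\le s(\mathcal N,top(\mathcal N))-s(\mathcal N,\vec d)\le M\qquad\text{for all }\vec d\ne top(\mathcal N).\tag{2}$$

Fix integers $k>2M$ and $n\ge k^2$. For any $\mathcal N,\mathcal N'$ among the four votes, possibly equal,

$$c\big((\mathcal N')^k,\mathcal N^{n-k}\big)=\{top(\mathcal N)\},\tag{3}$$

because $top(\mathcal N)$ leads every other alternative by at least $n-k-kM\ge k(k-1-M)>0$.

*A pivotal voter.* Let $W_m=c_1(\alpha^m,\beta^{n-m})$. These sets are nonempty, because $c$ maximizes a score and so always has a winner. Applying (3) and (1) to $(A_0^k,B_0^{n-k})$ and to $A_0^n$ gives $1\in W_k$ and $0\in W_n$. Let $m$ be the largest index with $k\le m<n$ for which $W_m$ contains a value $a\ne0$. Then $0\in W_{m+1}$. Put $\vec z=(a,\vec u_0)$.

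*Four profiles.* For $j\in\{0,1\}$, let

$$P_j=(A_j^m,\ B_j^{n-m}),\qquad P'_j=(A_{1-j}^k,\ A_j^{m+1-k},\ B_j^{n-m-1}).$$

We use (1) to find a winner of each.

- $\vec z$ wins at $P_j$. Indeed, $a\in W_m$, and $P_j|_a=T_0^n$. We have $\vec u_0\in c'(T_0^n)$ by (3) applied to $A_0^n$.
- $\vec y_j$ wins at $P'_j$. Indeed, $0\in W_{m+1}$, and $P'_j|_0=(T_{1-j}^k,T_j^{n-k})$. We have $\vec u_j\in c'(T_{1-j}^k,T_j^{n-k})$ by (3) applied to $(A_{1-j}^k,A_j^{n-k})$.

*Two inequalities.* Let $g_j(\mathcal N)=s(\mathcal N,\vec y_j)-s(\mathcal N,\vec z)$. By (2), $|g_j|\le M$ on the four votes. The sum of $g_j$ over $P'_j$ is at least $0$, and its sum over $P_j$ is at most $0$. Subtracting,

$$0\le k\big[g_j(A_{1-j})-g_j(A_j)\big]+g_j(A_j)-g_j(B_j)\le k\big[g_j(A_{1-j})-g_j(A_j)\big]+2M.$$

Add these inequalities for $j=0$ and $j=1$. The scores of $\vec z$ cancel, and (2) gives

$$0\le k\big[s(A_1,\vec y_0)-s(A_1,\vec y_1)\big]+k\big[s(A_0,\vec y_1)-s(A_0,\vec y_0)\big]+4M\le-2k+4M<0,$$

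a contradiction. □

**Proof of Corollary 1:** Take the four votes defined above. If one of them, $\mathcal N$, has $MLE_\pi(\mathcal N)\ne\{top(\mathcal N)\}$, then $\mathcal N^n$ is the required profile for every $n$. Otherwise (2) holds for a positive multiple of $\ln\pi$, and $M$ and $k$ can be chosen from $\pi$ alone. After (2), the preceding proof uses only profiles of exactly $n$ votes, for an arbitrary $n\ge k^2$. So $n_0=k^2$ suffices. □

**Proof of Proposition 1:** Unanimity follows by induction over the issues. We define the noise model as follows.

- If $d_i\ne0$ and $(a_1,\dots,a_{i-1})=(d_1,\dots,d_{i-1})$, then $\pi_{\vec d}^{\vec a_{-i}}$ is uniform over the orders on $D_i$ with top $d_i$.
- Otherwise, $\pi_{\vec d}^{\vec a_{-i}}$ is uniform over all orders on $D_i$.

When $d_i\neq0$, the first case covers exactly $w_i=\prod_{l>i}|D_l|$ settings $\vec a_{-i}$, where $w_p=1$. In each of them, an order with top $d_i$ is $|D_i|$ times as probable as under the uniform distribution.

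Let $P$ be an $\mathcal O$-legal profile of $n$ votes. Call $\vec d$ *feasible* if, for each $i$ with $d_i\ne0$, all orders in $P|_{\mathbf x_i:d_1\dots d_{i-1}}$ have top $d_i$. An infeasible alternative has likelihood $0$. A feasible one has likelihood

$$\Big(C\prod_{i:\,d_i\ne0}|D_i|^{w_i}\Big)^n,$$

where $C>0$ is the probability of a CP-net under the uniform distribution.

The unique sequential winner $\vec e$ is feasible. Let $\vec d\ne\vec e$ be feasible, and let $i$ be the first issue on which they differ. If $d_i\ne0$, then feasibility would force $c_i$ to select $d_i$, giving $e_i=d_i$. Hence $d_i=0$ and $e_i\ne0$. Since $t\le2^{t-1}$ for every positive integer $t$, and $(|D_l|-1)w_l=w_{l-1}-w_l$, we have

$$\prod_{l>i}|D_l|^{w_l}\le2^{\sum_{l>i}(w_{l-1}-w_l)}=2^{w_i-1}<|D_i|^{w_i}.$$

So the factor that $\vec e$ gains on issue $i$ exceeds everything that $\vec d$ can gain on later issues. Therefore $MLE_\pi(P)=\{\vec e\}$. □
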